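# A short volume proof of the convergence rate for polynomial least squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Xu, Zhang and Cao bounded the generalization error of least squares regression over bounded multivariate polynomials by means of covering numbers and ratio-type probability inequalities. We prove their main theorem, with no larger constants, from a quadratic bound on the exponential function, Markov's inequality and the scaling of Lebesgue measure. The proof uses no net, union bound, error decomposition or quoted concentration inequality. Two side conditions used in the original proof are made explicit, and we show that neither can simply be dropped. Applied to a sublevel set of the risk, the same scaling also removes the logarithmic factor, without symmetrization, chaining or Talagrand's inequality.

**Keywords** learning theory, least squares, rate of convergence, convex body

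## 1 Introduction

A least squares estimate depends on the sample, so a probability inequality for one fixed function cannot be applied to it directly. The usual remedy is to prove an inequality for the whole hypothesis space at once. In 1998, Lee et al. [1] showed how convexity of this space leads to fast rates for the squared loss. Cucker and Smale [2] developed the method of covering numbers for regression. In 2012, Xu et al. [3] applied that method to bounded polynomials on a cube. Their main result, Theorem 1 of [3], has a sample error of order $(D\log n+\log(1/\delta))/n$, where $D$ is the dimension, $n$ the sample size and $1-\delta$ the confidence. Their proof splits the error into three parts, quotes two ratio-type inequalities and a covering number estimate, and then bounds the root of a transcendental equation. In 2017, Mehta [4, Theorem 1] obtained a bound of this form for exp-concave losses from the central condition and a single $\varepsilon$-net. This is the simplest earlier argument that we know.

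It is also known that the factor $\log n$ is unnecessary. In 2006, Koltchinskii [5] proved this for convex classes of finite dimension. Lecué [6, Section 3.2] gives a compact account of the proof, which uses symmetrization, contraction, peeling and Talagrand's inequality. Audibert and Catoni [7] removed the logarithm in related bounds by localized PAC-Bayesian inequalities, and Liang et al. [8] approached localization through offset Rademacher processes. In 2023, Puchkin and Zhivotovskiy [9] treated a wide class of exp-concave losses, using chaining and Talagrand's inequality.

In this paper we do not discretize the hypothesis space, and we do not bound the supremum of an empirical process. We average one exponential moment over the space with respect to Lebesgue measure. Shrinking the space toward the estimate by a factor $t$ gives a subset of relative volume exactly $t^D$, on which the exponent hardly changes. The theorem of [3] follows on taking logarithms. The entire proof is in part 2 of the Appendix, and it needs only the notation of Section 2.

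The ingredients have a history. Averaging an exponential moment over a prior is the first step of PAC-Bayesian analysis [7, 10, 11]. Shrinking a convex set toward an optimum is the device of Blum and Kalai [12] for universal portfolios, also used by Hazan et al. [13] in online optimization. Bounding a value of a random polynomial by integrating its exponential goes back to Salem and Zygmund [14]. Our contribution is to apply these devices directly to the least squares estimate, together with a two-point version of the argument that removes the logarithm. We claim new proofs, not new rates.

## 2 The least squares algorithm and upper bounds for its convergence rate

Let $X=[-1,1]^s$ and $M>0$. Let $\boldsymbol z=\{(x_i,y_i)\}_{i=1}^n$ consist of independent copies of a random pair $(x,y)$ with values in $X\times[-M,M]$. Denote the law of $x$ by $\nu$, the norm of $L_2(\nu)$ by $\|\cdot\|$, and the supremum norm on $X$ by $\|\cdot\|_\infty$. As in [3], the regression function $m(x)=\boldsymbol E(y\mid x)$ satisfies $|m|\le M/4$. Put

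$$\mathcal E(f)=\boldsymbol E(f(x)-y)^2,\qquad \mathcal E_{\boldsymbol z}(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2,$$

$$R(f)=\mathcal E(f)-\mathcal E(m)=\|f-m\|^2 .$$

For $d\ge1$, let $\mathcal H_d$ be the space of polynomials of degree at most $d$ in each variable. Its dimension is $D=(d+1)^s\le(2d)^s$. The hypothesis space and the estimate are

$$\mathcal F_d=\{f\in\mathcal H_d:\|f\|_\infty\le M/4\},\qquad f_{\boldsymbol z}\in\arg\min_{f\in\mathcal F_d}\mathcal E_{\boldsymbol z}(f).$$

Being a ball for a norm, $\mathcal F_d$ is a compact convex subset of $\mathcal H_d\cong\mathbb R^D$ with nonempty interior. Any measurable choice of minimizer is allowed, and $0<\delta<1$ throughout.

**Theorem 1.** Fix $Q\in\mathcal F_d$ and $0<t\le1$. With confidence at least $1-\delta$,

$$R(f_{\boldsymbol z})\le 3R(Q)+\frac{40M^2}{n}\Big(D\log\frac1t+\log\frac1\delta\Big)+3M^2t .$$

In [3], the comparison function $Q$ is the Jackson polynomial $Q_d(m)$. The proof given there relies on two conditions that are absent from the statement:

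$$Q_d(m)\in\mathcal F_d,\tag{1}$$

$$32M^2\Lambda\ge1,\qquad\text{where }\ \Lambda=\log\frac2\delta+(2d)^s\log(4M^2n).\tag{2}$$

Condition (1) is used in formula (A4) of [3] and is asserted in the proof of Theorem A1 there. Condition (2) is imposed in the proof of Theorem 1 of [3] by taking $d$ large. It holds automatically if $M\ge1/2$. The choice $t=1/(4M^2n)$ gives the main theorem of [3].

**Corollary 1** (Theorem 1 of [3]). Under (1) and (2), with confidence at least $1-\delta$,

$$\mathcal E(f_{\boldsymbol z})-\mathcal E(m)\le\frac{204M^2}{n}\log\frac2\delta+\frac{64M^2(2d)^s\log(4M^2n)}{n}+3\big(\mathcal E(Q_d(m))-\mathcal E(m)\big).\tag{3}$$

Moreover, 204 may be replaced by 64.

**Remark 1.** If either condition is simply omitted, (3) is false. For (2), take $y=0$ and let $M\to0$ with $n,d,\delta$ fixed. The right side of (3) becomes negative.

For (1), take $s=1$, $M=4$, and the parameters $d=k=r=2$ in formulas (A1) and (A2) of [3]. Then

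$$Q_2(f)(\cos u)=\int_{-\pi}^{\pi}\frac{6+8\cos v+2\cos2v}{12\pi}\,\big[2f(\cos(u+v))-f(\cos(u+2v))\big]\,dv,$$

so $Q_2$ maps the function $x$ to $7x/6$. Let $\nu$ be uniform on $\{0,\pm1/2\}$. Let $m(x)=7x/6$ at these three points and $m(x)=x$ elsewhere, and let $y=m(x)$. Then $Q_2(m)=7x/6$ and $R(Q_2(m))=0$. No other element of $\mathcal H_2$ agrees with $m$ at the three points, and $7x/6\notin\mathcal F_2$. Hence $\min_{\mathcal F_2}R>0$, and (3) fails for large $n$. The example persists for smooth $m$: making the alterations with narrow smooth bumps leaves $\min_{\mathcal F_2}R$ unchanged and makes $R(Q_2(m))$ arbitrarily small.

A slightly longer argument replaces $\log(1/t)$ by a constant and the factor 3 by 1. Apart from its explicit constants, the next result is contained in [5, 6].

**Theorem 2.** With confidence at least $1-\delta$,

$$R(f_{\boldsymbol z})\le\min_{f\in\mathcal F_d}R(f)+\frac{40M^2}{n}\Big(D\log23+\log\frac2\delta\Big).$$

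Since $40\log23<64\log8$, Theorem 2 shows that (3) also holds when (2) is replaced by $M^2n\ge2$. In that range (1) may be dropped too, at the price of adding $\frac32(\|Q_d(m)\|_\infty-M/4)_+^2$ to the right side of (3); see Lemma A1.

Neither side condition is needed for the rate of convergence.

**Corollary 2.** Let $k\ge0$ be an integer, $0<\beta\le1$ and $\alpha=k+\beta$. Suppose that $m\in C^k(X)$ and that its partial derivatives of order $k$ are Hölder continuous with exponent $\beta$. For $d=\lceil n^{1/(2\alpha+s)}\rceil$,

$$\boldsymbol E\|f_{\boldsymbol z}-m\|^2\le Cn^{-2\alpha/(2\alpha+s)},$$

where $C$ does not depend on $n$ or $\nu$.

The case $\beta=1$ improves the rate $(\log n/n)^{2k/(2k+s)}$ in Corollary 1 of [3]. In particular, the logarithm can be removed, as was conjectured at the end of that paper.

## 3 Lower bound for the convergence rate

The exponent in Corollary 2 is the classical optimal one [15]. Theorem 2 of [3] gives a lower bound in terms of entropy numbers, which is deduced there from a theorem of Temlyakov [16]. For completeness we give a direct proof. It is a standard testing argument, with the local packing found as in Yang and Barron [17]. The upper bounds do not depend on it.

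**Definition 1.** For $\Theta\subset L_2(\nu)$, the entropy number $e_i(\Theta)$ is the infimum of the radii $\varepsilon$ for which $2^{i-1}$ closed balls of radius $\varepsilon$, centered in $\Theta$, cover $\Theta$.

**Theorem 3.** Let $\Theta$ be a set of measurable functions bounded in absolute value by $M/4$. Suppose that $c_1i^{-k/s}\le e_i(\Theta)\le c_2i^{-k/s}$ for all $i\ge1$, where $k,c_1,c_2>0$. For every $n$ and every estimate $\hat f$, there is a law on $X\times[-M,M]$ with marginal $\nu$ and regression function $m\in\Theta$ such that

$$\boldsymbol E\|\hat f-m\|^2\ge c\,n^{-2k/(2k+s)}.$$

Here $c>0$ depends only on $c_1,c_2,k/s$ and $M$.

*Proof.* Put

$$a=k/s,\qquad i=\big\lceil(16c_2^2n/M^2)^{1/(2a+1)}\big\rceil,\qquad \varepsilon=\tfrac12c_1(2i)^{-a},\qquad \sigma=2c_2i^{-a}.$$

Since $\varepsilon<e_{2i}(\Theta)$, a maximal subset of $\Theta$ with mutual distances greater than $\varepsilon$ has more than $2^{2i-1}$ points. Since $\sigma>e_i(\Theta)$, some ball of radius $\sigma$ with center $f_0\in\Theta$ contains $2^i$ of them, say $f_1,\dots,f_{2^i}$.

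Under $P_j$, let $x$ have law $\nu$, and let $y=\pm M$ with conditional probabilities $(1\pm f_j(x)/M)/2$. Then

$$\int\Big(\frac{dP_j}{dP_0}\Big)^2dP_0=1+\int\frac{(f_j-f_0)^2}{M^2-f_0^2}\,d\nu\le e^{2\sigma^2/M^2}\le e^{i/(2n)}.$$

The events $A_j=\{\|\hat f-f_j\|\le\varepsilon/2\}$, $1\le j\le2^i$, are disjoint, so $P_0^n(A_j)\le2^{-i}$ for some $j$. For this $j$, the Cauchy–Schwarz inequality gives $P_j^n(A_j)\le(\sqrt e/2)^{i/2}<0.91$. The expected squared error under $P_j$ is therefore at least $0.09\,\varepsilon^2/4\ge c\,n^{-2a/(2a+1)}$. ∎

## 4 Conclusions

A covering proof constructs a net, bounds its size by a comparison of volumes, proves a tail bound at each of its points, takes a union bound, and passes from the net to the estimate. Our proof of Theorem 1 uses the volume directly. What remains is one exponential moment, one application of Markov's inequality and one Lipschitz estimate. The comparison function is built into the exponent, so it needs no probability inequality of its own.

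The same exponential moment gives the bound without a logarithm. If the estimate has large excess risk, then the empirical risk is inaccurate on a proportion at least $1/(23^D+1)$ of a fixed convex set. Fubini's theorem and Markov's inequality show that this is unlikely.

Neither proof uses any special property of polynomials. Theorems 1 and 2 hold for every compact convex class of affine dimension $D$ whose members are measurable and bounded by $M/4$, with Lebesgue measure taken on the affine hull.

## Appendix

### 1 Approximation by bounded polynomials

The two facts in this part are classical. They are not used for Theorem 1, Corollary 1 or Theorem 2.

**Lemma A1.** Let $Q\in\mathcal H_d$ and $\omega=(\|Q\|_\infty-M/4)_+$. Then

$$\min_{\mathcal F_d}R\le3R(Q)+\tfrac32\omega^2\qquad\text{and}\qquad\min_{\mathcal F_d}R\le4\|Q-m\|_\infty^2 .$$

*Proof.* The polynomial $Q/(1+4\omega/M)$ lies in $\mathcal F_d$, and its uniform distance from $Q$ is $\omega$. Hence $\min_{\mathcal F_d}R\le(\|Q-m\|+\omega)^2$. The first bound follows from $2ab\le2a^2+b^2/2$, and the second from $\omega\le\|Q-m\|_\infty$. ∎

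**Lemma A2** (Jackson's estimate). Under the smoothness assumption of Corollary 2, for each $d\ge1$ there is $Q\in\mathcal H_d$ with $\|Q-m\|_\infty\le Cd^{-\alpha}$, where $C$ does not depend on $d$.

*Proof.* The periodic function $\phi(u)=m(\cos u_1,\dots,\cos u_s)$ satisfies the same smoothness assumption on $\mathbb R^s$. Choose a Schwartz function $\psi$ whose Fourier transform $\hat\psi(\zeta)=\int\psi(v)e^{-\mathrm i\zeta\cdot v}dv$ is real, even in each variable, supported in $[-1,1]^s$ and equal to 1 near 0. Put

$$T(u)=\int_{\mathbb R^s}\phi(u-v/d)\,\psi(v)\,dv .$$

This function is even in each variable, and its Fourier coefficients are $\hat\phi(l)\hat\psi(l/d)$. Thus $T(u)=Q(\cos u_1,\dots,\cos u_s)$ for some $Q\in\mathcal H_d$. The integral of $\psi$ is 1 and its moments of positive order vanish. Taylor's formula of order $k$ therefore gives $|T(u)-\phi(u)|\le C'd^{-\alpha}\int|v|^\alpha|\psi(v)|\,dv$. ∎

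### 2 Proof of Theorem 1

Write $\kappa=n/(40M^2)$ and $\Delta=\mathcal E-\mathcal E_{\boldsymbol z}$. For $f,g\in\mathcal F_d$, factoring the difference of squares gives

$$\big|(f(x)-y)^2-(g(x)-y)^2\big|\le\tfrac52M\,|f(x)-g(x)|.\tag{A1}$$

**Lemma A3.** For fixed $f,g\in\mathcal F_d$,

$$\boldsymbol E\,e^{2\kappa(\Delta(g)-\Delta(f))}\le e^{\kappa\|f-g\|^2/2}.$$

*Proof.* Let $u=[(f(x)-y)^2-(g(x)-y)^2]/(20M^2)$. By (A1), $|u|\le|f(x)-g(x)|/(8M)\le1$. Since $\sum_{j\ge2}1/j!<4/5$, we have $e^u\le1+u+\frac45u^2$, and so

$$\boldsymbol Ee^{u}\le\exp\Big(\boldsymbol Eu+\frac{\|f-g\|^2}{80M^2}\Big).$$

The lemma follows because $2\kappa(\Delta(g)-\Delta(f))$ is a sum of $n$ independent copies of $u-\boldsymbol Eu$. ∎

*Proof of Theorem 1.* For $g\in\mathcal F_d$ put

$$\Phi(g)=R(g)-3R(Q)+2\big(\mathcal E_{\boldsymbol z}(Q)-\mathcal E_{\boldsymbol z}(g)\big)=2\big(\Delta(g)-\Delta(Q)\big)-R(g)-R(Q).$$

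Since $\frac12\|g-Q\|^2\le R(g)+R(Q)$, Lemma A3 gives $\boldsymbol Ee^{\kappa\Phi(g)}\le1$. Let $\mu$ be Lebesgue measure on $\mathcal F_d$, normalized to have mass 1. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,

$$\int_{\mathcal F_d}e^{\kappa\Phi(g)}\,d\mu(g)\le\frac1\delta.\tag{A2}$$

Fix a sample for which (A2) holds. The set $S=(1-t)f_{\boldsymbol z}+t\mathcal F_d$ lies in $\mathcal F_d$ by convexity, and $\mu(S)=t^D$. Every $g\in S$ satisfies $\|g-f_{\boldsymbol z}\|_\infty\le tM/2$. Using $|g+f_{\boldsymbol z}-2m|\le M$, then (A1) and the minimality of $f_{\boldsymbol z}$, we get

$$R(g)\ge R(f_{\boldsymbol z})-\tfrac12M^2t,\qquad \mathcal E_{\boldsymbol z}(g)\le\mathcal E_{\boldsymbol z}(f_{\boldsymbol z})+\tfrac54M^2t\le\mathcal E_{\boldsymbol z}(Q)+\tfrac54M^2t .$$

Restricting the integral in (A2) to $S$ therefore yields

$$t^D\exp\big\{\kappa\big(R(f_{\boldsymbol z})-3R(Q)-3M^2t\big)\big\}\le\frac1\delta .$$

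Taking logarithms proves the theorem. ∎

*Proof of Corollary 1.* If $4M^2n\ge1$, take $Q=Q_d(m)$ and $t=1/(4M^2n)$ in Theorem 1. By (2), $3M^2t=3/(4n)\le24M^2\Lambda/n$. Since $D\le(2d)^s$, we obtain

$$R(f_{\boldsymbol z})\le3R(Q_d(m))+\frac{64M^2\Lambda}{n},$$

which is (3) with 64 in place of 204. If $4M^2n<1$, the same bound holds for every sample, because $R(f_{\boldsymbol z})\le M^2/4<1/n\le32M^2\Lambda/n$. ∎

### 3 Proof of Theorem 2

Let $f^*$ minimize $\mathcal E$ on $\mathcal F_d$. Put

$$L=\mathcal E-\mathcal E(f^*),\qquad L_{\boldsymbol z}=\mathcal E_{\boldsymbol z}-\mathcal E_{\boldsymbol z}(f^*),\qquad G=L-L_{\boldsymbol z}=\Delta-\Delta(f^*).$$

Both $L$ and $L_{\boldsymbol z}$ are convex. Expanding the square shows that

$$L((1-t)h+tf)=(1-t)L(h)+tL(f)-t(1-t)\|f-h\|^2.\tag{A3}$$

For $h=f^*$ and $f\in\mathcal F_d$ the left side is nonnegative. Dividing by $t$ and letting $t\downarrow0$ gives the familiar inequality $\|f-f^*\|^2\le L(f)$ (compare [1, 2]).

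Define $\rho$ by $\kappa\rho=D\log23+\log(2/\delta)$, and let

$$B=\{f\in\mathcal F_d:L(f)\le\rho\},\qquad B_\pm=\{f\in B:\pm G(f)\ge\tfrac34\rho\}.$$

The set $B$ is convex and does not depend on the sample. It has positive volume, since it contains $(1-\tau)f^*+\tau\mathcal F_d$ for small $\tau>0$. Let $\mu_B$ be normalized Lebesgue measure on $B$. For each fixed $f\in B$ we have $\|f-f^*\|^2\le\rho$, so Lemma A3 and Markov's inequality give

$$\mathrm{Prob}\{f\in B_\pm\}\le e^{-3\kappa\rho/2}\,e^{\kappa\rho/2}=e^{-\kappa\rho}.$$

By Fubini's theorem, $\boldsymbol E\mu_B(B_\pm)\le e^{-\kappa\rho}$.

Suppose that $L(f_{\boldsymbol z})>\rho$. As is usual for convex criteria [18], take the point $h$ on the segment from $f^*$ to $f_{\boldsymbol z}$ at which $L(h)=\rho$. Since $L_{\boldsymbol z}(f^*)=0$ and $L_{\boldsymbol z}(f_{\boldsymbol z})\le0$, we have $L_{\boldsymbol z}(h)\le0$.

Let $t=1/23$. For any $f\in B$, the point $g=(1-t)h+tf$ belongs to $B$, and $\|f-h\|^2\le4\rho$. By convexity and (A3),

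$$L_{\boldsymbol z}(g)\le tL_{\boldsymbol z}(f),\qquad L(g)\ge tL(f)+(1-5t)\rho .$$

Subtracting, we find

$$G(g)-tG(f)\ge(1-5t)\rho=\tfrac34(1+t)\rho .$$

Thus, for every $f\in B$, either $g\in B_+$ or $f\in B_-$. The map $f\mapsto g$ multiplies volumes by $23^{-D}$, so

$$1\le23^D\mu_B(B_+)+\mu_B(B_-).\tag{A4}$$

The right side of (A4) has expectation at most $(23^D+1)e^{-\kappa\rho}\le\delta$. By Markov's inequality, (A4) holds with probability at most $\delta$. Hence $L(f_{\boldsymbol z})\le\rho$ with probability at least $1-\delta$, which is Theorem 2. ∎

*Proof of Corollary 2.* Integrating the tail bound of Theorem 2 gives

$$\boldsymbol ER(f_{\boldsymbol z})\le\min_{\mathcal F_d}R+\frac{40M^2}{n}\big(D\log23+\log2+1\big).$$

By Lemmas A1 and A2, the right side is at most $4C^2d^{-2\alpha}+200M^2(d+1)^s/n$, where $C$ is the constant of Lemma A2. For $d=\lceil n^{1/(2\alpha+s)}\rceil$, both terms are $O(n^{-2\alpha/(2\alpha+s)})$. ∎
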